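# How Much Overlap Does Causal Estimation from Text Require?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose we want the causal effect of an attribute of a document, such as its politeness, from observational data. The document determines the attribute, so adjusting for the whole text destroys overlap. Gui and Veitch (2023) adjust instead for the two-dimensional vector of conditional outcomes. Their main theorem states that overlap for this vector and an $o(n^{-1/4})$ outcome fit give $\sqrt n$ inference. We show that these conditions are insufficient for every estimator, and we determine how much overlap is needed. Say that overlap has *order* $k$ if it holds for every representation formed from $k$ candidate outcome models. For a model class of effective dimension $d$ and a fit with error $r\le\sqrt{d/n}$, the minimax error is
$$n^{-1/2}+r\big(\sqrt{d/n}+k^{-1/2}\big).$$
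We give an estimator that attains this rate and is asymptotically normal when the second term is negligible. It needs no smoothness or consistent estimate of any propensity score. Under the $n^{-1/4}$ condition, the required order of overlap is $\sqrt n$. For an $s$-sparse model on a vocabulary of $V$ words, overlap is required on sets of about $s^2\log V$ words.

## 1 Introduction

Does a polite complaint get a faster reply than a rude one? To answer from observational data, we must adjust for other features of the text, such as its topic. Adjustment requires overlap: the features we adjust for must not determine the treatment. The full text fails this requirement, because politeness can be read from it.

Gui and Veitch (2023), henceforth GV, observe that the effect is identified by adjusting for just two numbers, the expected outcomes with and without treatment. Their TI-estimator learns these numbers, fits a propensity score to them, and applies double machine learning (Chernozhukov et al., 2018). Their Theorem 2 asserts asymptotic normality at rate $\sqrt n$ when the outcome error is $o(n^{-1/4})$.

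The difficulty is that estimation needs more overlap than identification does. Weights remove bias by balancing the *error* of the outcome fit. That error is generally not a function of the true conditional outcomes, so overlap at the truth says little about it. Overlap for all candidate outcome models at once would suffice, but a rich class of models can jointly reveal the treatment even when no small group of them does.

This paper treats the whole range between these two conditions. Its contributions are:

1. We show that Theorem 2 of GV is false as stated. Under its assumptions, no estimator improves uniformly on the outcome-only rate (Proposition 2).
2. We show that overlap for every $k$ candidate models yields a single bounded weight that balances all candidates to relative accuracy $k^{-1/2}$ (Theorem 1).
3. We use this to obtain a finite-sample bound, asymptotic normality and valid confidence intervals (Theorem 3).
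4. We prove that the bound is minimax in the sample size, outcome error, model dimension, overlap margin and order of overlap simultaneously (Theorem 4). We also find the exact rate for sparse bag-of-words models (Theorem 5).

**Related work.** Propensity scores fitted to outcome predictions are studied by Benkeser et al. (2020) and Christgau et al. (2024). The latter treat the error of a learned representation explicitly, and Clivio et al. (2026) express the bias of a representation as a conditional covariance. Bonvini et al. (2024) and van der Laan et al. (2024) obtain inference from one $o(n^{-1/4})$ nuisance fit. They assume overlap, or a Riesz representer, for the full covariates, together with conditions on the fitted nuisances. D'Amour et al. (2021) explain why full overlap is restrictive in high dimensions and discuss sparsity as a remedy.

Our estimator belongs to the balancing literature (Athey et al., 2018; Hirshberg and Wager, 2021; Bruns-Smith and Feller, 2022). The closest results are those of Gu et al. (2026) and Gu (2026). They balance differences of models from a general class and obtain the sharp rate $n^{-1/2}+d/n$ when the class is correctly specified. They also treat misspecification in depth. Balancing model differences, and penalizing distance from initial weights, are ideas from this line of work. Its $\sqrt n$ guarantees start from exactly balancing population weights of bounded norm. In our setting such weights can have exponentially large norm. What is new here is inference under a finite order of overlap, and the sharp dependence on that order.

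The proof of Theorem 1 adapts the duality proof of the dense model theorem (Reingold et al., 2008; Gowers, 2010), using Maurey's sampling argument (Pisier, 1981). The lower bounds use the standard chi-square method for mixtures. The term that does not involve $k$ follows the joint perturbation idea of Robins et al. (2009). The term involving $k$ is related to the hardness of dense linear functionals in sparse regression (Cai and Guo, 2017).

## 2 Notation and Problem Setup

We observe $n$ independent copies of $(X,A,Y)$: a text, a binary attribute and an outcome. The attribute may be a function of the text. Write $\mathbb E_n$ for the sample mean, $p=\Pr(A=1)$ and $\hat p=\mathbb E_nA$.

We use the causal model of GV. Let $Q_a(x)$ be the mean outcome when the attribute is set to $a$ and the confounding content of $x$ is held fixed. Thus $\mathbb E[Y\mid X,A]=Q_A(X)$. The analyst has a class $\mathcal F$ of candidate models with $Q_0\in\mathcal F$. The class need not be convex or bounded. We assume that all suprema below are measurable.

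Fix an overlap margin $\varepsilon\in(0,1/2]$. A *weight* is a function $w$ of the text with values in $[0,1/\varepsilon]$. Define
$$\alpha_w=A-(1-A)w(X),\qquad \omega=1-A+\varepsilon A,$$
$$\|h\|^2=\mathbb E[\omega h(X)^2],\qquad \|h\|_c^2=\mathbb E[(1-A)h(X)^2].$$
The sample versions of these norms are $\|h\|_n$ and $\|h\|_{c,n}$. Note that $|\alpha_w|\le\omega/\varepsilon$, and that $\|h\|$ is at most the usual $L^2$ norm.

For a representation $R=R(X)$, put $g_R=\Pr(A=1\mid R)$ and $w_R=g_R/(1-g_R)$. We write $[h]_T$ for $h$ clipped to $[-T,T]$. Finally, $N(u,\mathcal C)$ is the supremum, over finitely supported probability measures $\mu$, of the $u$-covering number of $\mathcal C$ in $L^2(\mu)$.

## 3 Identification and Order of Overlap

**Causal estimand.** The target is the controlled direct effect of GV,
$$\tau=\mathbb E[Y-Q_0(X)\mid A=1].$$
It involves $Q_0$ on treated texts, whereas the data reveal $Q_0$ only on control texts. Overlap connects the two.

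**Order of overlap.** For an integer $k\ge2$, we say that *overlap of order $k$* holds if
$$\Pr\big(A=1\mid f_1(X),\dots,f_k(X)\big)\le1-\varepsilon\quad\text{a.s., for all }f_1,\dots,f_k\in\mathcal F. \tag{3.1}$$
If all models depend on the text only through one confounder $W$ with $g_W\le1-\varepsilon$, then (3.1) holds for every $k$. For finite $k$, larger groups of models may predict the treatment arbitrarily well.

**Identification and balance.** Each group of $k$ models is balanced by its own propensity odds. We need one weight that works for all models, because we do not know which is correct.

Informally, the argument runs as follows. If no such weight existed, duality would give a single average of test functions that no weight balances. That average is within about $k^{-1/2}$ of an average of $k/2$ sampled terms, and (3.1) balances the latter.

**Theorem 1.** *Assume overlap of order $k\ge2$.*

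*(a) For all $f,f'\in\mathcal F$, we have $\|f-f'\|^2\le2\|f-f'\|_c^2$. In particular, $\tau$ is identified.*

*(b) Let $\mathcal C$ be any family of bounded functions $\psi$ with $\|\psi\|_c\le1$, each depending on $x$ only through some pair $(f(x),f'(x))$ with $f,f'\in\mathcal F$. There is a weight $w^*$ with*
$$\|w^*\|_c^2\le\frac1\varepsilon,\qquad \sup_{\psi\in\mathcal C}\big|\mathbb E[\alpha_{w^*}\psi(X)]\big|\le\sqrt{\frac3{\varepsilon k}}.$$

The proof is in Appendix B.

The bound does not depend on the size of $\mathcal F$. Exact balance behaves very differently. Appendix C.1 gives $2M$ models with overlap of order $k$ and $\varepsilon=1/4$ for which every exactly balancing function has $\|w\|_c^2\ge M/(8k)$.

## 4 Method

### 4.1 The TI-estimator

Let $\eta=(Q_0,Q_1)$, let $\hat\eta=(\hat Q_0,\hat Q_1)$ estimate it, and let $\hat g$ estimate $\Pr(A=1\mid\hat\eta(X))$. The TI-estimator is
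$$\hat\tau^{\rm TI}=\hat p^{-1}\,\mathbb E_n\big[\alpha_{\hat g/(1-\hat g)}\,(Y-\hat Q_0(X))\big].$$
Define
$$D=A(Y-Q_0(X)-\tau),\qquad \xi=(1-A)(Y-Q_0(X)),$$
$$\phi_w=\frac{D-w(X)\xi}{p},\qquad \sigma^2(w)=\mathbb E\phi_w^2.$$
Theorem 2 of GV asserts that $\sqrt n(\hat\tau^{\rm TI}-\tau)$ has a centered normal limit. The intended variance is $\sigma^2(w_\eta)$, and the assumptions are:

- (G1) Both outcome fits have $L^2$ error $o(n^{-1/4})$.
- (G2) $g_\eta$ is Lipschitz in $\eta$ and bounded away from 0 and 1.
- (G3) $\hat g$ is within $O(n^{-1/4})$ of $\Pr(A=1\mid\hat\eta(X))$.
- (G4) The outcome and the fitting errors have bounded moments of some order $q>2$. The residual variance is conditionally bounded and nondegenerate.

**Proposition 2.** *(a) There are a fixed distribution and fits satisfying (G1)–(G4) for which $\sqrt n(\hat\tau^{\rm TI}-\tau)\to-\infty$ in probability.*

*(b) For every $n$ and $0<r\le1/2$, there is a family of distributions with common fits $\hat Q_0,\hat Q_1,\hat g$ such that the outcome errors are at most $r$ and (G2)–(G4) hold with universal constants. Every estimator has error at least $r/4$, with probability at least $1/4$, under some member of this family.*

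The proof is in Appendix C.2. The gap in the argument of GV is that it applies a double machine learning theorem with $\eta(X)$ as the covariate. That theorem requires $\hat Q_0$ to be a function of $\eta(X)$. Their identification result is unaffected.

### 4.2 The balanced estimator

The procedure has three steps. It uses a resolution $\rho>0$, a tolerance $\lambda>0$ and a fixed *anchor* weight $w^0$. The default anchor is $w^0=0$. An anchor learned on independent data is handled by conditioning.

**Outcome fit.** Start from any predictions $\hat Q_0(X_i)$, cross-fitted or not, and let $\hat r=\|\hat Q_0-Q_0\|_n$ be their unknown error. Choose $\hat f\in\mathcal F$ with
$$\|\hat f-\hat Q_0\|_n\le\inf_{f\in\mathcal F}\|f-\hat Q_0\|_n+\rho.$$
No estimate of $Q_1$ is needed.

**Weight estimation.** Form the rescaled differences of models and their clipped versions,
$$\mathcal H=\{(f-f')/t:\ f,f'\in\mathcal F,\ t\ge\rho\},\qquad \Psi=\{[h]_{1/\lambda}:h\in\mathcal H\}.$$
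Define
$$S_n(w)=\sup_{\psi\in\Psi}\frac{\mathbb E_n[\alpha_w\psi(X)]}{1\vee\|\psi\|_n},\qquad \Phi_n(w)=\|w-w^0\|_{c,n}^2+\frac{S_n(w)}\lambda .$$
Let $\hat w$ minimize $\Phi_n$ over all assignments of a number in $[0,1/\varepsilon]$ to each control unit. This program is strictly convex and does not involve the outcomes.

**CDE estimation.** Set
$$\hat\tau=\frac{\mathbb E_n[\alpha_{\hat w}(Y-\hat f(X))]}{\hat p},\qquad 
\hat\sigma^2=\frac{\mathbb E_n\big[\{\alpha_{\hat w}(Y-\hat f(X))-A\hat\tau\}^2\big]}{\hat p^2}.$$
The confidence interval is $\hat\tau\pm z\hat\sigma/\sqrt n$, with $z$ the usual normal quantile.

**Validity.** We say that $\mathcal F$ has *effective dimension at most $d$* if $d\ge\log(en)$ and
$$\int_0^1\sqrt{1+\log N\big(u,[\mathcal H]_{\sqrt n}\big)}\,du\le\sqrt d .$$
If the models are bounded by 1, covering $f$, $f'$ and $1/t$ separately gives
$$N\big(u,[\mathcal H]_{\sqrt n}\big)\le\Big(1+\frac4{u\rho}\Big)N(u\rho/4,\mathcal F)^2. \tag{4.1}$$
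For such models and $\rho\ge n^{-1/2}$, we may take $d\lesssim\log(en|\mathcal F|)$ for a finite class, and $d\lesssim v\log(en)$ for a VC-subgraph class of index $v$. If $\log N(u,\mathcal F)\lesssim u^{-\kappa}$ with $0<\kappa<2$, then $\rho=n^{-1/(2+\kappa)}$ gives $d\lesssim n^{\kappa/(2+\kappa)}=o(\sqrt n)$.

In the next theorem, the distribution, the class and the tuning parameters may all depend on $n$.

**Theorem 3.** *Assume the following, for a constant $B$.*

1. *$Q_0\in\mathcal F$, and $\mathcal F$ has effective dimension at most $d\le n$.*
2. *Overlap of order $k\ge2$ holds.*
3. *$p\ge1/B$, $\mathbb ED^2\le B$ and $\mathbb E[\xi^2\mid X,A]\le B$.*

*(a) For each $\beta\in(0,1)$ there is $K=K(\beta,B)$ with the following property. If $n\ge K$, $w^0=0$ and $\lambda\ge K\sqrt{d/n}+\sqrt{\varepsilon/k}$, then with probability at least $1-\beta$,*
$$|\hat\tau-\tau|\le K\Big(\frac1{\sqrt{n\varepsilon}}+\frac{(\hat r+\rho)\lambda}\varepsilon\Big). \tag{4.2}$$

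*(b) Let $\varepsilon$ be fixed and let the anchor be arbitrary. Suppose that $\mathbb ED^2\ge1/B$, that $\mathbb E|D|^q+\mathbb E|\xi|^q\le B$ for a fixed $q>2$, and that*
$$\sqrt{d/n}=o(\lambda),\qquad k^{-1/2}=O(\lambda),\qquad(\hat r+\rho)\lambda=o_P(n^{-1/2}). \tag{4.3}$$
*Then there are nonrandom weights $w_n$ such that*
$$\hat\tau-\tau=\mathbb E_n\phi_{w_n}+o_P(n^{-1/2}),\qquad \frac{\sqrt n(\hat\tau-\tau)}{\hat\sigma}\xrightarrow{d}N(0,1).$$

*(c) Suppose that a representation $W$ satisfies $\Pr(A=1\mid W,f(X),f'(X))=g_W\le1-\varepsilon$ for all $f,f'\in\mathcal F$. Then (b) holds without any condition on $k$, and $\|w_n-w^0\|_c\le\|w_W-w^0\|_c$. Consequently:*

- *If $\|w^0-w_W\|_c\to0$, at any rate, then $\phi_{w_n}$ may be replaced by $\phi_{w_W}$.*
- *If $w^0=0$ and the control outcomes are homoskedastic, then $\sigma^2(w_n)\le\sigma^2(w_W)$.*

The proof is in Appendix A.

The bias is a product, as in double machine learning. The role of the propensity error is played by $\sqrt{d/n}+k^{-1/2}$. If $\hat r+\rho=O_P(r)$ and $r(\sqrt{d/n}+k^{-1/2})=o(n^{-1/2})$, then (4.3) holds with $\lambda^2=(\sqrt{d/n}+k^{-1/2})/(r\sqrt n)$.

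Now consider the rate assumed by GV. For cross-fitted predictions, (G1) gives $\hat r=o_P(n^{-1/4})$ by Markov's inequality. Suppose that $d=o(\sqrt n)$ at some resolution $\rho=o(n^{-1/4})$. Then the choice $\lambda=n^{-1/4}$ gives valid intervals whenever $k\gtrsim\sqrt n$.

Part (c) with $W=\eta(X)$ gives a condition under which the variance $\sigma^2(w_\eta)$ of GV is attained. Neither Lipschitz continuity nor a propensity rate is needed.

*Remark.* Suppose that $Q_0\notin\mathcal F$, but $\|Q_0-f^*\|\le a_0$ for some $f^*\in\mathcal F$. Then (4.2) holds with $\hat r+a_0$ in place of $\hat r$ and an additional term $Ka_0/\sqrt\varepsilon$. This is also proved in Appendix A.

## 5 Optimality

For a family $\mathcal P$ of distributions, define the minimax error
$$\operatorname{err}(\mathcal P)=\inf\Big\{u:\ \inf_{\tilde\tau}\sup_{P\in\mathcal P}P(|\tilde\tau-\tau|\ge u)\le\tfrac1{10}\Big\}.$$

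### 5.1 General outcome models

Fix a class $\mathcal F$ and a function $\hat Q_0$, both known to the analyst. Let $\mathcal P(\mathcal F,\hat Q_0)$ contain the distributions that have $Q_0\in\mathcal F$, overlap of order $k$, and
$$p=\tfrac12,\qquad \mathbb ED^2\le1,\qquad\mathbb E[\xi^2\mid X,A]\le1,\qquad\|\hat Q_0-Q_0\|\le r .$$

**Theorem 4.** *There is a universal $C_0$ with the following property. Suppose that $\varepsilon\le1/4$, $k\ge2$, $C_0\log(en)\le d\le n\varepsilon$ and $n^{-1/2}\le r\le\sqrt{d/n}$. Then, up to universal constants,*
$$\sup_{\mathcal F,\hat Q_0}\operatorname{err}\big(\mathcal P(\mathcal F,\hat Q_0)\big)\asymp\frac1{\sqrt{n\varepsilon}}+\frac r{\sqrt\varepsilon}\Big(\sqrt{\frac d{n\varepsilon}}+\frac1{\sqrt k}\Big).$$
*The supremum is over text spaces, fits, and classes of effective dimension at most $d$ at resolution $\rho=r$. The estimator of Section 4.2 attains this rate.*

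The proof is in Appendix C.3.

Fix $\varepsilon$ and take $r=\sqrt{d/n}$, the usual least-squares rate. The minimax error becomes
$$\frac1{\sqrt n}\Big(1+\sqrt{\frac dk}\Big)+\frac dn .$$
So $\sqrt n$ estimation is possible exactly when $d\lesssim\sqrt n$ and $k\gtrsim d$. The required order of overlap is the dimension of the model class, although the true confounding summary has dimension two.

The condition $k\gtrsim\sqrt n$ following Theorem 3 is also sharp. If $k=o(\sqrt n)$, take $r=n^{-3/8}k^{1/4}$ and $d=nr^2$. Then $r=o(n^{-1/4})$ and $d=o(\sqrt n)$, but $\sqrt n\,r/\sqrt k\to\infty$.

### 5.2 Application: sparse bag-of-words models

Let $x\in\{0,1\}^V$ record which of $V$ words occur in a text. Let $\mathcal F_s$ consist of the functions $[\theta_0+\theta^\top x]_1$, where $\theta$ has at most $s$ nonzero entries.

Let $\mathcal P_{s,m}$ contain the distributions with $p=1/2$, $|Y|\le1$ and $Q_0\in\mathcal F_s$ that satisfy
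$$\Pr(A=1\mid x_I)\le1-\varepsilon\quad\text{for every set $I$ of at most $m$ words.}$$
The word distribution is otherwise arbitrary. No initial fit is supplied.

**Theorem 5.** *Fix $\varepsilon\le1/4$. Suppose that $s\ge1$, $m\ge2s$, $V\ge\max(n,25s^3)$ and $s\log V\le n$. Then, up to constants depending only on $\varepsilon$,*
$$\operatorname{err}(\mathcal P_{s,m})\asymp\frac1{\sqrt n}+\frac{s\log V}n+s\sqrt{\frac{\log V}{nm}}.$$

The proof is in Appendix C.4.

By Theorem 1, overlap on every $2s$ words identifies the effect. Estimation at rate $\sqrt n$ is possible exactly when $s\log V\lesssim\sqrt n$ and $m\gtrsim s^2\log V$.

## 6 Discussion

Overlap for the true conditional outcomes identifies the effect of a text attribute, but it does not permit debiasing. Overlap for every $k$ candidate models reduces the bias by a factor of $\sqrt k$, until the sampling error in the weights takes over. No method gains more in the worst case.

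The results have limitations. Our assumptions are not a subset of those of GV: we drop their smoothness and propensity-rate conditions, and we add a model class and (3.1). Proposition 2 shows that some addition is unavoidable. Condition (3.1) excludes any class containing a perfect treatment classifier, so a language model would have to be restricted. The lower bounds are worst-case statements, and particular classes may be easier. Finally, evaluating $S_n$ requires optimizing over pairs of models, which can be hard for nonconvex classes. We make no computational or empirical claims.

## Appendix A. Proof of the Error Bound and Asymptotic Normality

We use two published results.

*Minimax theorem* (Fan, 1953). Let $F(w,\psi)$ be convex and lower semicontinuous in $w$ on a compact convex set, and concave in $\psi$ on a convex set. Then $\min_w\sup_\psi F=\sup_\psi\min_wF$. We apply this to closed bounded convex sets in the Hilbert space with norm $\|\cdot\|_c$. These sets are weakly compact.

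*Maximal inequality* (van der Vaart and Wellner, 2011, Theorem 2.1, rescaled). Let the functions $\psi\in\mathcal C$ be bounded by $T\ge2$ and satisfy $\mathbb E\psi^2\le1$. If $\int_0^1\sqrt{1+\log N(u,\mathcal C)}\,du\le J$, then
$$\mathbb E\sup_{\psi\in\mathcal C}|(\mathbb E_n-\mathbb E)\psi|\le C\big(J/\sqrt n+TJ^2/n\big). \tag{A.1}$$

### A.1 Uniform deviations

Put $\delta=\sqrt{d/n}\le1$. In every part of Theorem 3 we may assume $\lambda\ge\delta$, so $1/\lambda\le\sqrt n$. Define the symmetric class $\Psi^\circ=\{\psi/(1\vee\|\psi\|):\psi\in\Psi\}$, and let
$$S_n^\circ(w)=\sup_{\psi\in\Psi^\circ}\mathbb E_n[\alpha_w\psi],\qquad \Delta(w)=\sup_{\psi\in\Psi^\circ}\mathbb E[\alpha_w\psi],\qquad \zeta=\sup_{\psi\in\Psi^\circ}\big|\|\psi\|_n^2-\|\psi\|^2\big| .$$
Theorem 1(b), applied to $\Psi^\circ$, gives a weight $w^*$ with
$$\|w^*\|_c^2\le1/\varepsilon,\qquad\Delta(w^*)\le\sqrt{3/(\varepsilon k)}. \tag{A.2}$$

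**Lemma 6.** *For each nonrandom weight $w$,*
$$\mathbb E|S_n^\circ(w)-\Delta(w)|\le C\delta/\varepsilon,\qquad\mathbb E\zeta\le C\delta/\lambda .$$
*On the event $\zeta<1$, all sample weights $w$ satisfy*
$$(1+\zeta)^{-1/2}S_n^\circ(w)\le S_n(w)\le(1-\zeta)^{-1/2}S_n^\circ(w). \tag{A.3}$$

*Proof.* Clipping is a contraction. Covering the normalizing factor in $(0,1]$ separately gives
$$N(u,\Psi^\circ)\le(1+2\sqrt n/u)\,N\big(u/2,[\mathcal H]_{\sqrt n}\big).$$
Since $d\ge\log(en)$, the entropy integral of $\Psi^\circ$ is at most $C\sqrt d$.

Consider the maps $\psi\mapsto\varepsilon\alpha_w\psi$ and $\psi\mapsto\lambda\omega\psi^2/2$. Both are pointwise contractions on functions bounded by $1/\lambda$, and both images are bounded in absolute value by $\omega|\psi|$. So the two image classes of $\Psi^\circ$ have second moments at most 1 and entropy integrals at most $C\sqrt d$.

Apply (A.1) with $T=2+1/\lambda$. Each expected supremum is at most $C(\delta+2\delta^2+\delta^2/\lambda)\le C'\delta$. This proves the first two claims.

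For $\psi\in\Psi$, the definition of $\zeta$ gives
$$\big|(1\vee\|\psi\|_n^2)-(1\vee\|\psi\|^2)\big|\le\zeta\,(1\vee\|\psi\|^2).$$
By symmetry, both suprema in (A.3) may be restricted to nonnegative numerators. Inequality (A.3) follows. ∎

### A.2 Error decomposition

By the definition of $\hat\tau$,
$$\hat p(\hat\tau-\tau)=\mathbb E_nD-\mathbb E_n[\hat w\xi]+\mathbb E_n[\alpha_{\hat w}(Q_0-\hat f)]. \tag{A.4}$$
Set $t=2\hat r+\rho$. The choice of $\hat f$ gives $\|Q_0-\hat f\|_n\le t$. Hence $h=(Q_0-\hat f)/t$ belongs to $\mathcal H$ and has $\|h\|_n\le1$.

The clipped function $[h]_{1/\lambda}$ has sample imbalance at most $S_n(\hat w)$. For the rest of $h$, use $|h-[h]_{1/\lambda}|\le\lambda h^2$ and $|\alpha_{\hat w}|\le\omega/\varepsilon$. This gives the deterministic bound
$$\big|\mathbb E_n[\alpha_{\hat w}(Q_0-\hat f)]\big|\le(2\hat r+\rho)\big(S_n(\hat w)+\lambda/\varepsilon\big). \tag{A.5}$$

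Given the design $(X_i,A_i)_{i\le n}$, the $\xi_i$ are independent and centered. So any vector $v$ determined by the design satisfies
$$\mathbb E\big[(\mathbb E_n[v\xi])^2\mid\text{design}\big]\le B\|v\|_{c,n}^2/n. \tag{A.6}$$

### A.3 Proof of Theorem 3(a) and the remark

Here constants depend on $\beta$ and $B$. Take $K$ large. By Lemma 6, (A.2), and the Markov and Chebyshev inequalities, the following hold together with probability at least $1-\beta/2$:
$$\zeta\le\tfrac12,\qquad S_n^\circ(w^*)\le C\lambda/\varepsilon,\qquad\|w^*\|_{c,n}^2\le C/\varepsilon,\qquad\hat p\ge1/(2B).$$
On this event, (A.3) gives $\Phi_n(\hat w)\le\Phi_n(w^*)\le C/\varepsilon$. Both terms of $\Phi_n$ are nonnegative, so
$$\|\hat w\|_{c,n}^2\le C/\varepsilon,\qquad S_n(\hat w)\le C\lambda/\varepsilon .$$
The event depends only on the design. By (A.6) and Chebyshev's inequality, the first two terms of (A.4) are at most $C/\sqrt{n\varepsilon}$ in absolute value, outside a further event of probability $\beta/2$. Combining this with (A.5) proves (4.2).

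For the remark, apply (A.5) with $f^*$ in place of $Q_0$. By Cauchy–Schwarz, the remaining term satisfies
$$\big|\mathbb E_n[\alpha_{\hat w}(Q_0-f^*)]\big|\le\big(1/\varepsilon+\|\hat w\|_{c,n}^2\big)^{1/2}\|Q_0-f^*\|_n .$$
Markov's inequality gives $\|Q_0-f^*\|_n\le Ca_0$ with the required probability. ∎

### A.4 Proof of Theorem 3(b)

The main step is to show that $\hat w$ is close to a nonrandom weight.

*Population weights.* Let $w_n$ minimize
$$\Phi(w)=\|w-w^0\|_c^2+\Delta(w)/\lambda$$
over all weights. A minimizer exists because $\Phi$ is convex and continuous and the set of weights is weakly compact. By (A.2) and (4.3), $\Phi(w_n)\le\Phi(w^*)=O(1)$.

*Upper bound on the sample objective.* Lemma 6 gives $\zeta=o_P(1)$ and $S_n^\circ(w_n)=\Delta(w_n)+o_P(\lambda)$. Since weights are uniformly bounded, $\|w_n-w^0\|_{c,n}^2=\|w_n-w^0\|_c^2+o_P(1)$. By (A.3),
$$\Phi_n(w_n)\le\Phi(w_n)+o_P(1). \tag{A.7}$$

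*Lower bound on the sample objective.* By the minimax theorem, there is a nonrandom $\bar\psi$ in the convex hull of $\Psi^\circ$ with
$$\min_w\big\{\|w-w^0\|_c^2+\mathbb E[\alpha_w\bar\psi]/\lambda\big\}\ge\Phi(w_n)-1/n .$$
This minimum can be taken pointwise. It equals $\mathbb E\ell$, where
$$\ell=\frac{A\bar\psi(X)}\lambda+(1-A)\min_{0\le u\le1/\varepsilon}\Big\{(u-w^0(X))^2-\frac{u\bar\psi(X)}\lambda\Big\}.$$
Since $\|\bar\psi\|\le1$, we have $\mathbb E\ell^2\le C(1+\lambda^{-2})$. This is $o(n)$, because (4.3) implies $n\lambda^2\to\infty$. Hence $\mathbb E_n\ell=\mathbb E\ell+o_P(1)$.

Now use (A.3) and $S_n^\circ(\hat w)\ge\mathbb E_n[\alpha_{\hat w}\bar\psi]$. With probability tending to one,
$$\Phi_n(\hat w)\ge(1+\zeta)^{-1/2}\,\mathbb E_n\ell\ge\Phi(w_n)-o_P(1). \tag{A.8}$$

*Linear expansion.* The function $\Phi_n$ is a squared norm plus a convex function, and $\hat w$ minimizes it over a convex set. Therefore (A.7) and (A.8) give
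$$\|\hat w-w_n\|_{c,n}^2\le\Phi_n(w_n)-\Phi_n(\hat w)=o_P(1).$$
By (A.6), $\mathbb E_n[(\hat w-w_n)\xi]=o_P(n^{-1/2})$. Also $S_n(\hat w)\le\lambda\Phi_n(w_n)=O_P(\lambda)$, so (A.5) is $o_P(n^{-1/2})$. Since $\hat p/p\to1$ in probability, (A.4) gives the stated expansion.

The variables $\phi_{w_n}$ are centered, have bounded $q$th moments, and have variances at least $1/B$. Lyapunov's theorem gives $\sqrt n(\hat\tau-\tau)/\sigma(w_n)\to N(0,1)$ in distribution.

*Variance estimation.* The quantity squared in the numerator of $\hat\sigma^2$ differs from $p\phi_{w_n}$ by
$$\alpha_{\hat w}(Q_0-\hat f)-A(\hat\tau-\tau)-(\hat w-w_n)\xi .$$
Each term has sample second moment $o_P(1)$. For the first, $2\hat r+\rho=o_P(1/(\lambda\sqrt n))=o_P(1)$. For the second, $\hat\tau$ is consistent. For the third, the conditional expectation given the design is at most $B\|\hat w-w_n\|_{c,n}^2$.

Bounded $q$th moments give $\mathbb E_n\phi_{w_n}^2=\sigma^2(w_n)+o_P(1)$. Hence $\hat\sigma/\sigma(w_n)\to1$ in probability. ∎

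### A.5 Proof of Theorem 3(c)

Conditioning on $(W,f(X),f'(X))$ shows that $\Delta(w_W)=0$. The proof of (b) used overlap only to obtain $\Phi(w_n)=O(1)$, and $w_W$ can replace $w^*$ there. Moreover,
$$\|w_n-w^0\|_c^2\le\Phi(w_n)\le\Phi(w_W)=\|w_W-w^0\|_c^2 .$$
If the right side tends to zero, then $\|w_n-w_W\|_c\to0$, and (A.6) gives $\mathbb E_n[(w_n-w_W)\xi]=o_P(n^{-1/2})$.

If the control variance is a constant $v$, then $\sigma^2(w)=(\mathbb ED^2+v\|w\|_c^2)/p^2$. Taking $w^0=0$ gives the last claim. ∎

## Appendix B. Proof of Identification and Balance

Suppose that $g_R\le1-\varepsilon$. Then $w_R$ is a weight. For every bounded or nonnegative function $G$ of $R$,
$$\mathbb E[AG]=\mathbb E[(1-A)w_RG]. \tag{B.1}$$
Taking $G=1$ and using $w_R\le1/\varepsilon$ gives $\|w_R\|_c^2\le1/\varepsilon$.

**Proof of Theorem 1(a).** Apply (B.1) with $R=(f,f')$ and $G=(f-f')^2$. This gives $\varepsilon\,\mathbb E[A(f-f')^2]\le\|f-f'\|_c^2$, which is the stated inequality. Thus any model that agrees with $Q_0$ almost surely on controls also agrees with it almost surely on treated texts. So $\tau$ is identified. ∎

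**Proof of Theorem 1(b).** Let $\mathcal W$ be the set of weights with $\|w\|_c^2\le1/\varepsilon$. It is convex and weakly compact.

Fix a finite convex combination $\bar\psi$ of members of $\mathcal C\cup(-\mathcal C)$. Draw $j=\lfloor k/2\rfloor$ of its terms independently, using the coefficients as probabilities, and let $G$ be their average. Write $\mathbb E_G$ for expectation over this draw. Then
$$\mathbb E_GG=\bar\psi,\qquad\mathbb E_G\|G-\bar\psi\|_c^2\le1/j .$$
Each realization of $G$ is a function of at most $k$ models. By (3.1) and (B.1), some $w_G\in\mathcal W$ satisfies $\mathbb E[AG]=\mathbb E[(1-A)w_GG]$.

Let $\bar w=\mathbb E_Gw_G\in\mathcal W$. By Cauchy–Schwarz,
$$\mathbb E[\alpha_{\bar w}\bar\psi]=\mathbb E_G\,\mathbb E\big[(1-A)w_G(G-\bar\psi)\big]\le\frac1{\sqrt{\varepsilon j}} .$$
Thus $\sup_{\bar\psi}\min_{w\in\mathcal W}\mathbb E[\alpha_w\bar\psi]\le(\varepsilon j)^{-1/2}$.

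The objective is affine in each argument and weakly continuous in $w$. The minimax theorem therefore gives one $w^*\in\mathcal W$ satisfying this bound for all $\bar\psi$. Finally, $j\ge k/3$. ∎

## Appendix C. Proofs of the Counterexamples and Minimax Rates

### C.1 Three families of distributions

Fix $\varepsilon\le1/4$, integers $s\ge1$ and $M\ge25s^2$, and numbers $a,b\in[0,1/4]$.

There are $s$ topics, each with $M$ words of its own. For $0<\gamma\le1/2$, let $\nu_\gamma$ be the following law. Choose a topic uniformly, include each of its words independently with probability $\gamma$, and include no other words. For $J\in\{1,\dots,M\}^s$, define
$$z_J(x)=\frac{\sum_{l=1}^sx_{l,J_l}-\gamma}{\sqrt{\gamma(1-\gamma)}} .$$
On the support of $\nu_\gamma$ the sum is 0 or 1, so $|z_J|\le\gamma^{-1/2}$. Conditioning on the topic gives
$$\mathbb E_{\nu_\gamma}z_J=0,\qquad\mathbb E_{\nu_\gamma}[z_Jz_{J'}]=H(J,J')/s,\qquad H(J,J')=\#\{l:J_l=J'_l\}. \tag{C.1}$$

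All three families share the following features.

- The treatment is a fair coin. It is recorded in the text by a token that no model uses.
- With probability $1-4\varepsilon$, a control text is a dummy text, at which every model vanishes. Otherwise we call it *active*.
- Outcomes take values in $\{-1,1\}$. Their conditional mean is $0$ for treated units and $Q_0(X)$ for controls.

Members of a family are indexed by a sign and, in families I and II, by $J$. Let $\delta_\varnothing$ be the point mass at the text with no words, which is distinct from the dummy text.

| Family | Active control law | Treated law | $Q_0$ off the dummy text | $\tau$ |
|---|---|---|---|---|
| I | $\nu_\gamma$ | $\frac12\nu_\gamma+\frac12\delta_\varnothing$ | $\pm bz_J$ | $\pm\frac b2\sqrt{\frac\gamma{1-\gamma}}$ |
| II | $(1+az_J)\nu_{1/2}$ | $\nu_{1/2}$ | $\pm b\frac{z_J-a}{1-a^2}$ | $\pm\frac{ab}{1-a^2}$ |
| III | $\nu_{1/2}$ | $\nu_{1/2}$ | $\pm b$ | $\mp b$ |

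In family I we set $a=0$ and require $b\le\sqrt\gamma/2$. In family II we use $\gamma=1/2$, so $z_J\in\{-1,1\}$ and $Q_0=\pm bz_J/(1+az_J)$. In all cases $|Q_0|\le1/2$ on the support. Hence $\mathbb ED^2\le1$ and $\mathbb E[\xi^2\mid X,A]\le1$.

**Overlap.** It suffices to bound by 3 the density of a representation's treated law with respect to its active control law. The treatment odds are then at most $3/(4\varepsilon)\le(1-\varepsilon)/\varepsilon$.

In families II and III this density is at most $4/3$, even for the full word vector.

In family I, take any $m\le s/\gamma$ words, of which $m_l$ belong to topic $l$. By Jensen's inequality, the $\nu_\gamma$-probability that none occurs is
$$\frac1s\sum_l(1-\gamma)^{m_l}\ge(1-\gamma)^{m/s}\ge(1-\gamma)^{1/\gamma}\ge\frac14 .$$
So the density on these words lies in $[1/2,5/2]$. Family I therefore has overlap on every set of at most $s/\gamma$ words.

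**The cost of exact balance.** Take family I with $s=1$, $\gamma=1/k$, $\varepsilon=1/4$ and $b>0$. The $z_J$ are orthonormal under the control law. An exactly balancing $w$ must satisfy $\mathbb E_{\nu_\gamma}[wz_J]=-1/(2\sqrt{k-1})$ for all $J$. Bessel's inequality gives $\|w\|_c^2\ge M/(8k)$, as claimed after Theorem 1.

**Lemma 7.** *In families I and II, suppose that $8n\varepsilon\max(a,b)^2\le s\log M$. In family III, suppose that $n\varepsilon b^2\le1/16$. Then, in each family, every estimator has error at least $|\tau|$ with probability at least $1/4$ under some member.*

*Proof.* Let $P_*$ be the law obtained by setting $a=b=0$. In families I and II, the density of one observation with respect to $P_*$ is
$$L_J=1+\mathbf 1\{\text{active control}\}\,(a\pm bY)z_J .$$
Under $P_*$, the outcome is an independent fair sign, and active controls have probability $2\varepsilon$. For a fixed choice of sign, (C.1) gives
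$$\mathbb E_*[L_JL_{J'}]=1+2\varepsilon(a^2+b^2)H(J,J')/s .$$

Let $\bar P_\pm$ be the uniform mixture over $J$ of the $n$-sample laws with the given sign. For independent uniform $J$ and $J'$, the count $H$ is binomial with parameters $s$ and $1/M$. Hence
$$1+\chi^2(\bar P_\pm,P_*^n)\le\mathbb E\,e^{2n\varepsilon(a^2+b^2)H/s}\le\mathbb E\,M^{H/2}\le(1+M^{-1/2})^s\le e^{1/5}.$$
In family III no mixing is needed, and $1+\chi^2=(1+2\varepsilon b^2)^n\le e^{1/8}$.

In every case $\chi^2\le1/4$. Total variation is at most $\frac12\sqrt{\chi^2}$, so each of $\bar P_\pm$ is within $1/4$ of $P_*^n$. They are therefore within $1/2$ of each other.

The two mixtures have opposite values of $\tau$, so no estimate is at distance less than $|\tau|$ from both. The two failure probabilities thus sum to at least $1/2$. ∎

### C.2 Proof of Proposition 2

**(a)** Let $A$ be a fair coin, and let $Z\in\{-1,1\}$ satisfy $\Pr(Z=1\mid A)=(1+2A)/4$. Let $U$ be standard Laplace and $e$ standard normal, independent of each other and of $(A,Z)$. Set
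$$X=(A,Z,U),\qquad Y=U+e .$$
The coordinates of $X$ play the roles of $X_A$, $X_{A\wedge Z}$ and $X_Z$ in the causal model of GV. Here $Q_0=Q_1=U$, $\tau=0$ and $g_\eta=1/2$.

With $t=n^{-1/3}$, take $\hat Q_0=\hat Q_1=U+tZ$ and $\hat g=1/2$. Conditions (G1), (G2) and (G4) are immediate.

In each treatment group, the density of $U+tZ$ is within a factor $e^{t}$ of the Laplace density. So the treatment log odds given $\hat\eta$ are at most $2t$ in absolute value. It follows that $|\Pr(A=1\mid\hat\eta)-1/2|\le t/2$ everywhere, which verifies (G3).

Since $\mathbb E[(2A-1)Z]=1/2$,
$$\hat\tau^{\rm TI}=\hat p^{-1}\mathbb E_n[(2A-1)(e-tZ)]=-n^{-1/3}+O_P(n^{-1/2}).$$

**(b)** Take family I with $s=1$, $\gamma=1/2$, $\varepsilon=1/4$, $b=r/2$, and $M$ large enough for Lemma 7. Then $|\tau|=r/4$.

Append an independent standard Laplace variable $U$ to the text, and add it to $Q_0$ and to the control outcomes. This changes neither $\tau$ nor the information in the data. Use the fits $\hat Q_0=U$, $\hat Q_1=0$ and $\hat g=1/2$.

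The outcome errors are at most $r/2$, and (G4) is immediate. Since $\hat\eta$ is independent of $A$, (G3) holds with zero error.

We have $Q_1=0$. In each treatment group, the density of $Q_0$ is a mixture of shifted Laplace densities, so its logarithm is 1-Lipschitz. Hence $g_\eta$ is $\frac12$-Lipschitz. The ratio of the two densities lies in $[1/2,5/2]$, so (G2) holds. Lemma 7 completes the proof. ∎

### C.3 Proof of Theorem 4

**Upper bound.** Markov's inequality gives $\hat r\le5r$ with probability at least $24/25$. Apply Theorem 3(a) with $B=2$, $\beta=1/20$, $\rho=r$ and $\lambda=K\sqrt{d/n}+\sqrt{\varepsilon/k}$. The requirement $n\ge K$ holds when $C_0$ is large.

**Lower bound.** Take $s=1$, $M=\lceil e^{c_0d}\rceil$ and $\hat Q_0=0$. For each family, let $\mathcal F$ consist of its at most $2M$ possible functions $Q_0$.

By (4.1), this class has effective dimension at most $C\log(2enM)$. Choose $c_0$ small and then $C_0$ large, so that this quantity is at most $d$ and $M\ge25$. Put $c=\min(1/4,\sqrt{c_0/8})$.

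In every family, the mean of $Q_0^2$ over active controls is at most $2b^2$. Overlap and (B.1) give
$$\|Q_0\|^2\le2\|Q_0\|_c^2\le8\varepsilon b^2 .$$
So the constraint $\|\hat Q_0-Q_0\|\le r$ holds whenever $b\le cr/\sqrt\varepsilon$. The assumed parameter ranges imply
$$\frac c{\sqrt{n\varepsilon}}\le\frac{cr}{\sqrt\varepsilon}\le c\sqrt{\frac d{n\varepsilon}}\le\frac14 .$$
Lemma 7 therefore applies to each of the following choices.

1. Family III with $b=c/\sqrt{n\varepsilon}$ gives the lower bound $c/\sqrt{n\varepsilon}$.
2. Family II with $a=c\sqrt{d/(n\varepsilon)}$ and $b=cr/\sqrt\varepsilon$ gives the lower bound $c^2r\sqrt{d/n}/\varepsilon$.
3. If $k\le n\varepsilon/d$, use family I with $\gamma=1/k$ and $b=cr/\sqrt\varepsilon$. Then $b\le c/\sqrt k\le\sqrt\gamma/2$. Any $k$ models involve at most $k$ words, so overlap of order $k$ holds. The lower bound is $cr/(2\sqrt{\varepsilon k})$.

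If $k>n\varepsilon/d$, the second bound already dominates $r/\sqrt{\varepsilon k}$ up to a constant. Taking the largest of these bounds proves the theorem. ∎

### C.4 Proof of Theorem 5

**Upper bound.** The class $\mathcal F_s$ is a union of at most $V^s$ VC-subgraph classes of index at most $s+3$. A VC-subgraph class of index $v$ bounded by 1 has $\log N(u)\le Cv\log(C/u)$ for $u\le1$ (van der Vaart and Wellner, 1996, Theorem 2.6.7). Therefore
$$\log N(u,\mathcal F_s)\le s\log V+Cs\log(C/u).$$
Take $\rho=n^{-1/2}$. Since $V\ge n$, (4.1) gives effective dimension at most $d=Cs\log V$.

If $d>n/3$, or if $n$ is bounded by a constant, the claimed rate is bounded below by a constant. The estimate $0$ then suffices, since $|\tau|\le2$. Otherwise, split the sample in half.

We use the following consequence of Theorem 11.4 of Györfi et al. (2002). Consider $n_0$ observations with responses and models bounded by 1. With probability at least $1-14N(ct,\mathcal F)e^{-cn_0t}$, every $f\in\mathcal F$ has squared $L^2$ error at most $t$ plus twice its excess empirical risk over the true regression function.

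Let $\hat Q_0$ minimize the empirical squared error over $\mathcal F_s$, to within $1/n$, on the controls of the first half. There are at least $n/8$ such controls with probability at least $0.995$. Taking $t=Cs\log V/n$ gives
$$\|\hat Q_0-Q_0\|_c^2\le Cs\log V/n$$
with probability at least $0.99$.

Overlap on $m$ words implies overlap of order $k=\lfloor m/s\rfloor\ge\max(2,m/(2s))$. By Theorem 1(a) and Markov's inequality, the second half of the sample has $\hat r\le C\sqrt{s\log V/n}$ with probability at least $0.98$.

Apply Theorem 3(a) to the second half, with $\beta=1/20$ and the smallest permitted $\lambda$. With probability at least $0.93$, the error is at most a constant times
$$\frac1{\sqrt n}+\sqrt{\frac{s\log V}n}\Big(\sqrt{\frac{s\log V}n}+\sqrt{\frac sm}\Big).$$

**Lower bound.** Use the families of Section C.1 with margin $1/4$. They have no dummy texts, and they satisfy the overlap condition for every smaller margin. Each $Q_0$ agrees on the support with a member of $\mathcal F_s$.

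Let $M=\lfloor V/s\rfloor$, so that $M\ge\max(25s^2,\sqrt V)$. Put $b_0=\frac14\sqrt{s\log V/n}\le\frac14$. Then $2nb_0^2\le s\log M$, so Lemma 7 applies to the following choices.

1. Family III with $b=1/(4\sqrt n)$ gives the lower bound $1/(4\sqrt n)$.
2. Family II with $a=b=b_0$ gives the lower bound $s\log V/(16n)$.
3. If $m\le n/\log V$, use family I with $\gamma=s/m\le1/2$ and $b=b_0\le\sqrt\gamma/4$. It has overlap on every $m$ words and gives the lower bound $\frac s8\sqrt{\log V/(nm)}$.

If $m>n/\log V$, the third term of the rate is smaller than the second. This proves the theorem. ∎
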